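# The Tree Exponent: Sharp Sample Complexity of Few-Step Training on Cluster-Structured Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many input features are noisy copies of a few latent bits, a network can learn from far fewer samples than the input dimension $d$. Cornacchia and Massoulié showed that one gradient step on the first layer and $\tilde O(d/v)$ samples suffice, where $v$ is the total signal power. Their results require either $v\asymp d$, or homogeneous clusters and a margin condition on the target. We determine how far such guarantees can be improved. For every target, every fixed number of steps and every $v=d^\beta$ with $0<\beta<1/2$, we find the optimal sample size under Gaussian noise, up to a factor $d^{o(1)}$. The lower bound covers every loss, optimizer and architecture whose first layer has $d^{o(1)}$ units. The answer is the smaller of the cost of power iteration and $d/v^{1+1/\ell}$, where $\ell$ is a new exponent of the target, defined through the densities of certain trees. Every rational $\ell\ge1$ occurs. For homogeneous clusters, this second rate is available exactly when color refinement resolves the target. Rotation-equivariant methods, which include SGD, can use it only when $\ell=1$.

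## 1 Introduction

Redundancy among input features is a natural reason for high-dimensional learning to be easy. Cornacchia and Massoulié [CM26] isolate it in a simple model. The $d$ features are divided into a bounded number of clusters, each cluster carries noisy copies of one latent bit, and the label is an arbitrary function of the bits. They train a two-layer network by taking one gradient step on the first layer and then fitting the second. This uses $\tilde O(d/v)$ samples, where $v$ is the total signal power.

Their guarantee holds for all targets when $v\asymp d$. For weaker signals it requires homogeneous clusters and a condition on the target, the *majority margin*. This leaves several questions. Is $d/v$ the right rate? Is a condition on the target necessary? Would more steps, a deeper network or a different optimizer help?

We answer these questions for Gaussian noise by computing the sample exponent of every target. There are two ways to find the latent variables. Power iteration amplifies a random direction and ignores the labels. The other way starts from the labels and alternates products of preactivations with entrywise products of gradients. Entrywise products are informative because the features are clustered, and they remain so when the whole data set says almost nothing about any single feature. We encode these computations by trees, and show that the cost of a tree is set by its densest rooted subtree. Our lower bound shows that no method improves polynomially on the better of the two ways.

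The resulting rates are $d/v^{1+1/\ell}$ for rational $\ell\geq1$. They begin at $d/v^2$ and accumulate at $d/v$. Some targets admit none of them, and one step then needs $d^2/v^3$ samples. Thus the rate of [CM26] can be improved polynomially under their margin condition, and it is unattainable for some targets without that condition.

## 2 Related Work

**Exponents for Feature Learning.** On product measures, the cost of SGD is described by the information and leap exponents [BGJ21, ABM23]. The subspaces reached by a few large steps, or by message passing, grow in a staircase fashion [DKL+23, TDD+24]. Our case $\ell=1$ is the analogue of the grand staircase of [TDD+24]. That work uses a Gaussian prior on the hidden directions, for which the finite exponents $\ell>1$ do not arise. Layerwise gradient descent can implement power iteration, with about $d^{1+1/T}$ samples for $T$ steps on isotropic inputs [ZWFL25]. Our power-iteration bound adapts this idea.

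**Structured Inputs.** Besides [CM26], the benefit of a spiked input covariance is studied in [MWSE23]. The scale $d/v^2$ is familiar from spectral methods and Gaussian mixtures [BBP05, Nda22]. For very rectangular low-rank models, [MW22b] analyze two scalings. In our terms, the latent bits become estimable at $d/v^2$ samples, and the cluster memberships at $d/v$. We show that bounding the number of steps produces target-dependent thresholds throughout the interval between them.

**Lower Bounds for First-Order Methods.** In the proportional regime, Bayes message passing is optimal among regular first-order methods [CMW20, MW22a]. We borrow from these works the comparison with row-wise Gaussian channels. Their conclusions concern overlaps of constant order, while we must follow polynomially small ones. For arbitrary matrix–vector queries, [SER18] show that the overlap with a uniformly random spike grows at most geometrically. This is the mechanism behind our power-iteration term, and we use the same Gaussian conditioning. It does not distinguish between targets. Lower bounds for standard SGD with a linear first layer appear in [BS26], and the use of rotation symmetry in lower bounds follows [Ng04, AB22].

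**Trees and Color Refinement.** Tree-indexed polynomials describe message passing [MWe22], and tree homomorphism counts characterize color refinement of graphs [Dvo10, DGR18]. Maximal rooted densities govern extension thresholds in random graphs [Spe90]. Our exponent draws on these ideas. To our knowledge, neither the exponent nor the rates with $1<\ell<\infty$ have appeared before.

## 3 Summary of Results

A sample consists of a label $y=f(s)$, with $s$ uniform on $\{\pm1\}^N$, and features
$$x_j=\mu\langle\theta_j,s\rangle+z_j,\qquad \mu=\sqrt{v/d},\qquad j\in[d].$$
The $z_j$ are standard Gaussian. The vectors $\theta_j\in\mathbb R^N$ are unknown, but their empirical distribution, the *profile* $\nu$, is known. Feature $j$ belongs to cluster $i$ when $\theta_j$ is a multiple of the basis vector $\mathbf e_i$.

**Example 1 (Homogeneous clusters).** The profile is uniform on $\{\mathbf e_1,\dots,\mathbf e_N\}$. Up to scaling, this is the Gaussian mixture in the experiments of [CM26]. It is the Gaussian counterpart of their homogeneous binary symmetric cluster (BSC) model with flip probability $(1-\mu)/2$.

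**Example 2 (Signed clusters).** The profile is uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$, so each feature also has an unknown sign.

**Informal Theorem 1.** *Let $v=d^\beta$ with $0<\beta<1/2$, and let $\ell\geq1$ be the tree exponent of $f$ for $T$ steps. Up to a factor $d^{o(1)}$, the number of samples needed to learn $f$ with $T$ steps on a first layer of width $d^{o(1)}$ is*
$$\min\Big\{\frac{d}{v^{1+1/\ell}},\ \ \frac d{v^2}\Big(\frac dv\Big)^{1/T},\ \ \Big(\frac d{v^2}\Big)^{T/(T-1)}\Big\}.$$
*The first term is omitted if $\ell=\infty$, and the last if $T=1$. For rotation-equivariant methods, the first term is omitted whenever $\ell>1$.*

For homogeneous clusters and one step, we obtain the following optimal rates.

| Target | $\ell$ | Any optimizer | Equivariant optimizers |
|---|---|---|---|
| Symmetric | $0$ | no step needed | no step needed |
| Not symmetric, with a majority margin | $1$ | $d/v^2$ | $d/v^2$ |
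| Constructed in Theorem 3, for any $m\ge2$ | $m$ | $d/v^{1+1/m}$ | $d^2/v^3$ |
| $s_1s_2+s_3s_4$, with $N=4$ | $\infty$ | $d^2/v^3$ | $d^2/v^3$ |

For instance, take $v=d^{0.1}$, so that $d/v=d^{0.9}$. A target in the second row needs $d^{0.8}$ samples. A target with $\ell=2$ needs $d^{0.85}$, but one step of SGD needs at least $d^{1.7-o(1)}$, whatever the activation and loss.

## 4 Setting and Formal Result

**Data Model.** We fix $N$, a non-constant $f:\{\pm1\}^N\to\mathbb R$ and $\beta\in(0,1/2)$. We set $v=d^\beta$ and $\mu=\sqrt{v/d}$, and let $d\to\infty$. In this range both $v$ and $d/v^2$ diverge.

**Definition 1 (Instances).** A *profile* is a finitely supported law $\nu$ on $\mathbb R^N$ such that $\Gamma:=\mathbb E_\nu[\theta\theta^\top]$ is positive definite with trace one. Fix integers $d_\theta=d\nu(\theta)+O(1)$ that sum to $d$. An *instance* is a matrix $\Theta\in\mathbb R^{d\times N}$ in which each atom $\theta$ occupies $d_\theta$ rows. A sample is
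$$x=\mu\Theta s+z,\qquad y=f(s),$$
with independent $s\sim\mathrm{Unif}\{\pm1\}^N$ and $z\sim\mathcal N(0,I_d)$.

When the atoms lie on the coordinate axes, this is Definition 1 of [CM26] with Gaussian noise and $v_{\rm sum}=(1+o(1))v$. Their identifiability condition A1(a) then holds.

**Architecture and Algorithm.** We only restrict how the first layer accesses the data.

**Definition 2 ($T$-step learner).** Let $X\in\mathbb R^{B\times d}$ and $Y\in\mathbb R^B$ hold $B$ independent samples. A *$T$-step learner of width $n$* knows $f,\nu,v$ and $Y$, and may be randomized. Step $t\in[T]$ has two parts.

1. *Forward pass:* the learner chooses $W_t\in\mathbb R^{d\times n}$ and receives $XW_t$.
2. *Backward pass:* it chooses $C_t\in\mathbb R^{B\times n}$ and receives $X^\top C_t$.

It then outputs $W\in\mathbb R^{d\times n}$. Each choice is an arbitrary measurable function of the past. The risk, on a fresh sample, is
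$$R(W):=\inf_g\ \mathbb E_{x,y}\big(y-g(W^\top x)\big)^2 .$$

For a network with a fully connected first layer of $n$ units, the loss depends on $X$ only through $XW_t$, and its gradient in $W_t$ has the form $X^\top C_t$. The definition therefore covers any depth, activation, loss, initialization and gradient-based optimizer, with fresh or reused batches. The infimum over $g$ grants unlimited further data and training to the later layers. The algorithms of [CM26] are one-step learners.

We say that a random vector $w\in\mathbb R^d$ *separates* $f$ if
$$\min_{f(s)\ne f(s')}\frac{\mu\,|\langle w,\Theta(s-s')\rangle|}{\|w\|}\longrightarrow\infty\quad\text{in probability}.$$
In that case $R(w)\to0$. Moreover, $O(1/\delta)$ further samples give a two-layer ReLU network with expected squared error at most $\delta+o(1)$ (Lemma 3).

**The Tree Exponent.** We use finite rooted trees whose levels alternate between *feature nodes* and *sample nodes*. Each sample node $\tau$ carries a value $y_\tau$ of $f$. Working up from the leaves, we attach a vector in $\mathbb R^N$ to each feature node $\alpha$ and each sample node $\tau$:
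$$u_\alpha=\mathbb E_{\theta\sim\nu}\Big[\theta\prod_{\tau\text{ child of }\alpha}\langle u_\tau,\theta\rangle\Big],\qquad u_\tau=\mathbb E_s\Big[s\,1\{f(s)=y_\tau\}\prod_{\alpha\text{ child of }\tau}\langle u_\alpha,s\rangle\Big].\tag{1}$$
Empty products equal one. The vector $u_{\mathsf t}$ of a tree $\mathsf t$ is the vector of its root. Let $\mathcal T_k$ be the set of trees with at most $k$ levels whose root is a feature node if $k$ is odd, and a sample node if $k$ is even. A *rooted subtree* is a connected set of nodes containing the root.

**Definition 3 (Tree exponent).** The *density* of a tree with a feature root is the maximum, over its rooted subtrees, of
$$\frac{\#\,\text{sample nodes}}{\#\,\text{feature nodes}}.$$
With $\min\emptyset=\infty$, the *tree exponent* is
$$\ell_T(f):=\max_{f(s)\ne f(s')}\ \min\big\{\mathrm{density}(\mathsf t):\ \mathsf t\in\mathcal T_{2T+1},\ \langle u_{\mathsf t},s-s'\rangle\ne0\big\}.$$

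Only finitely many trees need to be examined (Lemma 4). Hence $\ell_T(f)$ is $0$, a rational number at least $1$, or $\infty$. It is $0$ exactly when $\langle\mathbb E\theta,s\rangle$ determines $f(s)$. The all-ones vector $\mathbf 1$ then separates $f$ without training.

**Main Result.** For $\ell=\ell_T(f)\geq 1$, define
$$B_{\rm tree}:=\frac d{v^{1+1/\ell}},\qquad B_{\rm pow}:=\frac d{v^2}\min\Big\{\Big(\frac dv\Big)^{\frac1T},\Big(\frac d{v^2}\Big)^{\frac1{T-1}}\Big\},\qquad B^\star:=\min\{B_{\rm tree},B_{\rm pow}\}.$$
We set $B_{\rm tree}=\infty$ when $\ell=\infty$, and $B_{\rm pow}=d^2/v^3$ when $T=1$.

**Theorem 1.** *Fix a profile $\nu$ and $T\ge1$, and assume $\ell_T(f)\geq1$. There is $c_f>0$, depending only on $f$, such that the following hold.*

*(a) Let $\epsilon>0$ and $B\le d^{-\epsilon}B^\star$. On a uniformly random instance, every $T$-step learner of width $d^{o(1)}$ has $R(W)\ge c_f$ with probability $1-d^{-\omega(1)}$.*

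*(b) Let $B/B^\star\to\infty$. There is a $T$-step learner of width $O(1)$ whose output separates $f$ on every instance. It uses fresh samples at each step and $O(Bd)$ arithmetic operations.*

*Part (b) holds for any noise whose coordinates, given $s$, are independent and centered, with a known common variance and bounded fourth moments. This includes the BSC model.*

Call a learner *equivariant* if, for each orthogonal $O$ with $O\mathbf 1=\mathbf 1$, replacing every input $x$ by $Ox$ changes the law of the output $W$ into that of $OW$. SGD is equivariant, with or without momentum and weight decay, from either the Gaussian or the constant initialization of [CM26].

**Theorem 2.** *Consider equivariant $T$-step learners under Gaussian noise.*

*(a) If $\ell_T(f)=1$, such a learner of width $O(1)$ separates $f$ once $B/(d/v^2)\to\infty$.*

*(b) If $\ell_T(f)>1$, such a learner of width $O(1)$ separates $f$ once $B/B_{\rm pow}\to\infty$. If $B\le d^{-\epsilon}B_{\rm pow}$, then on every instance, every such learner of width $d^{o(1)}$ has $R(W)\ge c_f$ with probability $1-o(1)$.*

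**Remark 1.** Take signed clusters and the parity of $N\ge2$ bits. Then $\mathbb E\theta=0$ and $\mathbb E[s\mid y]=0$. Every leaf has vector zero, hence so does every tree, and $\ell_T=\infty$. One step therefore needs $d^{2-o(1)}/v^3$ samples, polynomially more than $d/v$. In particular, Theorem 1 of [CM26] cannot be extended to any $\beta<1/2$. More generally, $B_{\rm pow}\le d/v$ exactly when $\beta\ge1/(T+1)$.

**Remark 2.** Our lower bounds are proved for Gaussian noise only. On Boolean inputs, one exact preactivation with weights $2^{-j}$ reveals the whole input, so Definition 2 imposes no restriction there. Also, the learner in Theorem 1(b) is designed for the given target. We do not claim that a standard optimizer attains its rate.

### 4.1 Proof Outline for Theorem 1

Write $B=d/v^{1+\gamma}$, and suppose for this outline that $\gamma>0$. After rescaling, coordinate $j$ of a gradient equals $\langle u,\theta_j\rangle$, for some $u\in\mathbb R^N$, plus noise. A backward pass multiplies the noise variance by $1/(\mu^2B)=v^\gamma$. A forward pass averages over the features and divides it by $v$. Taking a product of several noisy quantities multiplies their variances, except that a variance below one counts as one.

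The variance along a tree is therefore governed by
$$\gamma\cdot\#\text{sample nodes}-\#\text{feature nodes},$$
maximized over rooted subtrees. The tree can be evaluated accurately when its density is below $1/\gamma$ (Lemma 2).

For the lower bound, we give the learner independent Gaussian observations of each row $\theta_j$ and each latent vector $s$, with the accuracies that the trees predict. The answer to any query can be simulated from these observations and $N$ real coefficients. After rounding, all the coefficients of a run fit in $d^{o(1)}$ bits. A union bound over these bits, as in adaptive data analysis [DFH+15], reduces an arbitrary learner to row-wise posterior means.

The Taylor coefficients of these posterior means are the tree vectors (1), which closes the induction (Lemma 1). The union bound leaves a small error that can grow at each step. It reaches order one at $B_{\rm pow}$. The complete proof is in Appendix A.

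## 5 Special Case: Homogeneous Clusters

In Example 1, the vector of a feature node is $1/N$ times the entrywise product of the vectors of its children. This gives the exponent a combinatorial meaning.

Define partitions $\pi_0,\pi_1,\dots$ of $[N]$, where $\pi_0$ has a single class. Given $\pi_t$, color each point of the cube by
$$\chi_t(s):=\Big(f(s),\ \big(\textstyle\sum_{i\in A}s_i\big)_{A\in\pi_t}\Big).$$
Put $i$ and $i'$ in the same class of $\pi_{t+1}$ when $\mathbb E[s_i\mid\chi_t]=\mathbb E[s_{i'}\mid\chi_t]$. If $f(s)$ indicates that $\{i:s_i=1\}$ is an edge of a graph, this is the usual color refinement of that graph.

For odd $N$, the majority margin of [CM26, Assumption 3] says that the vector $a=\mathbb E[f(s)(1+\mathrm{Maj}(s))\,s]$ satisfies $\langle a,s-s'\rangle\ne0$ whenever $f(s)\ne f(s')$.

**Theorem 3.** *For homogeneous clusters, the following hold.*

*(i) $\ell_T(f)<\infty$ if and only if $f$ is invariant under permutations of the coordinates within each class of $\pi_T$.*

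*(ii) If $N$ is odd and $f$ has a majority margin, then $\ell_1(f)\le1$.*

*(iii) For all integers $T\ge1$ and $m\ge2$, there are $N$ and $f$ with*
$$\ell_T(f)=1+\frac{m-1}T.$$
*If $T\ge2$, this target also has $\ell_{T-1}(f)=\infty$.*

Suppose that $\beta<1/(T+1)$. By (i) and Theorem 1, $\tilde O(d/v)$ samples suffice in $T$ steps exactly when $T$ rounds of color refinement resolve the target. This is the weakest condition that can replace the majority margin.

By (ii), every target with a majority margin is learned in one step from any $B\gg d/v^2$ samples, also in the BSC model. This saves a factor of about $v$ over Theorem 2 of [CM26].

By (iii), every rational exponent above $1$ occurs. The exponent $1$ is attained by $f=s_1$ with $N\geq2$. Letting $m$ grow shows that no rate $d/v^{1+c}$ with $c>0$ covers all the targets in (i). In this uniform sense, the exponent in $d/v$ is optimal.

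## 6 Conclusion

We determined the sample exponent of training a narrow first layer for a fixed number of steps on clustered Gaussian features. It depends on the target through a tree density, and every finite value above one requires an optimizer that breaks rotation symmetry. Three questions remain. The first is whether sign descent or Adam attains the rates with $1<\ell<\infty$. The second is whether the lower bound holds for the BSC model in finite precision. The third is how the thresholds change for a first layer of polynomial width.

## Appendix A. Proof of Theorem 1

Constants may depend on all fixed parameters. Set $\kappa:=1/\beta-1>1$, so that $\mu^2=v^{-\kappa}$ and $d/v^2=v^{\kappa-1}$.

Given $\gamma\in\mathbb R$, assign weight $\gamma$ to sample nodes and weight $-1$ to feature nodes. The *cost* $c(\mathsf t)$ is the positive part of the largest total weight of a rooted subtree. Equivalently,
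$$c(\mathsf t)=\Big(\text{weight of the root}+\sum_{\mathsf t'}c(\mathsf t')\Big)_+,\tag{2}$$
where $\mathsf t'$ ranges over the trees hanging from the root. For $\gamma>0$, a tree with a feature root has cost zero exactly when its density is at most $1/\gamma$. For $p\in\mathbb R^N$, let
$$c_k(p):=\min\{c(\mathsf t):\mathsf t\in\mathcal T_k,\ \langle u_{\mathsf t},p\rangle\ne0\}\in[0,\infty].$$
All minima over nonempty sets of trees below are attained, by Lemma 4.

### A.1 Lower bound

Let $\Pi_W$ be the orthogonal projection onto the column span of $W$.

**Proposition 1.** *Let $B\le d/v^{1+\gamma}$, where*
$$T(1-\gamma)<\kappa,\qquad (T-1)(1-\gamma)<\kappa-1.\tag{3}$$
*Fix $p$ with $c_{2T+1}(p)>0$. There is $c>0$ such that, on a uniformly random instance, every $T$-step learner of width $n=d^{o(1)}$ satisfies $\mu\|\Pi_W\Theta p\|\le d^{-c}$ with probability $1-d^{-\omega(1)}$.*

*Proof of Theorem 1(a).* Define $\gamma$ by $d/v^{1+\gamma}=d^{-\epsilon}B^\star$. Then (3) holds, and $\gamma>1/\ell$ if $\ell<\infty$. Let $s,s'$ attain the maximum in Definition 3, and put $p=s-s'$. Every tree of $\mathcal T_{2T+1}$ whose vector is not orthogonal to $p$ has density at least $\ell$, and there is no such tree if $\ell=\infty$. Hence $c_{2T+1}(p)>0$.

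On the event of Proposition 1, the laws of $W^\top x$ given $s$ and given $s'$ are at total variation distance $o(1)$. For every real $g$, we have $(f(s)-g)^2+(f(s')-g)^2\ge\frac12(f(s)-f(s'))^2$. Therefore
$$R(W)\ge(1-o(1))\,2^{-N-1}\big(f(s)-f(s')\big)^2.\tag{4}$$
This proves the claim. ∎

We now prove Proposition 1. Note that (3) gives $B\le d^2/v^3$.

**Independent rows.** We may take the rows of $\Theta$ i.i.d. from $\nu$. Indeed, by Stirling's formula they have the prescribed multiplicities with probability at least $d^{-O(1)}$. On that event they form a uniform instance, and conditioning on it preserves a failure probability of $d^{-\omega(1)}$.

**Fresh noise.** Write $X=\mu S\Theta^\top+Z$, where the rows of $S$ are the latent vectors. Call each column of $W_t$ or $C_t$ a *query*. By Gram–Schmidt, we may assume that the forward queries are orthonormal, and likewise the backward queries.

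Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the backward and forward queries made so far. Condition on $\Theta$, $S$ and the past. The past answers determine $Z-\Pi Z\Pi'$, and $\Pi Z\Pi'$ remains standard Gaussian on its subspace. This follows by induction, since each answer reveals a linear function of $Z$ that was chosen from the past.

For a new forward query $w$, the learner already knows $(I-\Pi)Xw$. The remainder $\Pi Xw$ has the conditional law of $\Pi(\mu S\Theta^\top w+z)$, with a fresh standard Gaussian $z$. The learner can thus be simulated from the answer $\mu S\Theta^\top w+z$. Backward queries are symmetric.

Number the passes $k=1,\dots,2T$. Put $(P_k,\gamma_k)=(\Theta,-1)$ for odd $k$, and $(P_k,\gamma_k)=(S,\gamma)$ for even $k$. It suffices to treat learners that choose at most $n$ unit queries at pass $k$, and receive for each query $w$ the answer
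$$\mu P_{k+1}P_k^\top w+z,\qquad z\text{ fresh standard Gaussian}.\tag{5}$$
We regard an orthonormal basis of the span of $W$ as the queries of pass $2T+1$. If $d_k$ is the number of rows of $P_k$, then $\mu^2d_k\le v^{-\gamma_k}$.

**Ideal observations.** Define
$$r_0:=\infty,\qquad r_k:=\min\{\kappa,\ r_{k-1}+\gamma_k\}.$$
The quantity $v^{-r_k}$ will bound the signal that a query at pass $k$ can gain by chance. By induction $r_{k+2}\le r_k$, and $r_{2t}=r_{2t+1}+1$ for $t\geq1$. Unrolling the recursion and using (3),
$$r_{2T+1}=\min\Big\{\kappa-T(1-\gamma),\ \min_{0\le j<T}\big(\kappa-1-j(1-\gamma)\big)\Big\}>0 .$$
So $r_k>0$ for all $k\le2T+1$.

For each $k$, build a basis $u_{k,1},\dots,u_{k,N}$ of $\mathbb R^N$ greedily. At stage $i$, take a cheapest tree of $\mathcal T_k$ whose vector lies outside the span of the earlier ones. Call its vector $u_{k,i}$ and its cost $c_{k,i}$. When no such tree remains, complete the basis arbitrarily and set $c_{k,i}=\infty$. Let $(p_{k,i})_i$ be the dual basis. Every tree cheaper than $c_{k,i}$ has its vector in the span of $u_{k,1},\dots,u_{k,i-1}$, so
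$$c_k(p_{k,i})\ge c_{k,i}.\tag{6}$$

Set $\Lambda_{k,i}:=d^2$ if $c_{k,i}=0$, and
$$\Lambda_{k,i}^2:=H_k\,v^{-\min\{c_{k,i},\,r_k\}}$$
otherwise. The deterministic factors $H_k=d^{o(1)}$ are chosen below, in increasing order of $k$. For each of the $n$ query slots of pass $k\le2T$, draw new independent standard Gaussian vectors $z_0,\dots,z_N$. The *ideal observations* of this slot are
$$G_i:=\Lambda_{k,i}P_{k+1}u_{k,i}+z_i,\qquad i\in[N].$$

**The simulated run.** For a query $w$ at pass $k$, let $a_i:=\mu\langle P_kp_{k,i},w\rangle/\Lambda_{k,i}$. The mean of (5) equals $\sum_ia_i\Lambda_{k,i}P_{k+1}u_{k,i}$. Let $\hat a_i$ be the point nearest to $a_i$ among the multiples of $e^{-\log^2d}$ in $[-1/N,1/N]$. In the *simulated run*, the answer to $w$ is
$$\sum_{i=1}^N\hat a_iG_i+\sqrt{1-\|\hat a\|^2}\;z_0 .\tag{7}$$
Call the list of all the $\hat a$ the *advice*. It takes at most $\exp(O(n\log^2d))$ values.

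**Lemma 1 (Signal of a query).** *Fix $k\le2T+1$ and $p$ with $c_k(p)>0$. There is $A=d^{o(1)}$, not depending on $H_k,H_{k+1},\dots$, with the following property. With probability $1-d^{-\omega(1)}$, every query $w$ at pass $k$ of the simulated run satisfies*
$$\mu^2\langle P_kp,w\rangle^2\le A\,v^{-\min\{c_k(p),\,r_k\}}.$$

*Proof.* Let $\mathcal H$ be generated by the learner's random seed, the labels, and all vectors $G_i$ and $z_0$ of the passes before $k$. The advice is not included.

Given $\mathcal H$, the rows of $P_k$ are independent. The posterior of a row $\zeta$ depends only on its own observations. These consist of $n$ independent copies of $\Lambda_{k',i}\langle u_{k',i},\zeta\rangle+\mathcal N(0,1)$, for each $i$ and each $k'=k-1,k-3,\dots\geq1$, together with its label if $k$ is even. Put
$$\Omega:=\mathbb E\Big[\mathbb E\big[\langle p,\zeta\rangle\mid\text{observations of }\zeta\big]^2\Big].$$

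*Step 1: reduction to one row.* Let $\hat m:=\mathbb E[P_kp\mid\mathcal H]$ and $D:=n\log^3d$. The entries of $\hat m$ are i.i.d. and bounded. By Bernstein's inequality, $\|\hat m\|^2\le2d_k\Omega+D$ except with probability $e^{-cD}$.

Run the learner with answers (7), using an arbitrary fixed value of the advice. Its queries $w$ at pass $k$ are then $\mathcal H$-measurable. Hoeffding's inequality gives
$$\mathbb P\big(|\langle P_kp-\hat m,w\rangle|>\sqrt D\ \big|\ \mathcal H\big)\le2e^{-cD}.$$
Take a union bound over the queries and all values of the advice. With probability $1-d^{-\omega(1)}$, the queries of the simulated run satisfy
$$\mu^2\langle P_kp,w\rangle^2\le4v^{-\gamma_k}\Omega+4Dv^{-\kappa}.\tag{8}$$

*Step 2: the bound for one row.* If $k=1$, there are no observations. The assumption $c_1(p)>0$ means $\langle p,\mathbb E\theta\rangle=0$, so $\Omega=0$ and (8) suffices. For $k\ge2$, we claim that
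$$\Omega\le d^{o(1)}v^{-\rho},\qquad\rho:=\min\{c_k(p)-\gamma_k,\ r_{k-1}\}.\tag{9}$$
Substituting (9) into (8) proves the lemma, by the definition of $r_k$.

Reveal exactly the forms $\langle u_{k',i},\zeta\rangle$ with $c_{k',i}=0$. By Jensen's inequality, this can only increase $\Omega$. Let $\pi(\zeta)$ consist of these forms, together with the label if $k$ is even.

Call the remaining observed forms $h_1,\dots,h_J$, and their costs $\bar c_1,\dots,\bar c_J\in(0,\infty]$. Here $J\le NT$. The sum of the $n$ observations of $h_j$ is a sufficient statistic for them, and its signal-to-noise ratio satisfies
$$\lambda_j\le d^{o(1)}v^{-\min\{\bar c_j,r_{k-1}\}}.$$
We used $r_{k'}\ge r_{k-1}$. Fix $\eta\in(0,1)$. For large $d$, it follows that $\lambda_j\le v^{-(1-\eta)\min\{\bar c_j,r_{k-1}\}}\le1$.

We apply Lemma 5 with $\phi=\langle p,\cdot\rangle$ and $\delta=v^{-(1-\eta)\rho}$. To check its hypothesis, suppose that $\prod_j\lambda_j^{m_j}>\delta$. Then
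$$\sum_jm_j\min\{\bar c_j,r_{k-1}\}<\rho\le r_{k-1}.$$
So each $j$ with $m_j>0$ has $\bar c_j<r_{k-1}$, and in particular comes from a tree in $\mathcal T_{k-1}$. Summing over these $j$ gives $\sum_jm_j\bar c_j<c_k(p)-\gamma_k$.

Attach to a new root $m_j$ copies of each of these trees, and any number of copies of the zero-cost trees that define $\pi$. If the root is a sample node, give it any label. The resulting tree lies in $\mathcal T_k$. By (2) and $c_k(p)>0$, its cost is less than $c_k(p)$, so its vector is orthogonal to $p$. By (1), this says that
$$\mathbb E\Big[\langle p,\zeta\rangle\,\psi(\zeta)\prod_jh_j(\zeta)^{m_j}\Big]=0,$$
where $\psi$ is any monomial in the revealed forms, multiplied by a label indicator if $k$ is even. Since $\zeta$ has finite support, these $\psi$ span all functions of $\pi$.

The hypothesis of Lemma 5 therefore holds, and $\Omega\le Cv^{-(1-\eta)\rho}$ for large $d$. Since $\eta$ was arbitrary, (9) follows. ∎

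*Proof of Proposition 1.* For $k=1,\dots,2T$ in turn, apply Lemma 1 to each $p_{k,i}$ with $c_{k,i}>0$. Choose $H_k=d^{o(1)}$ at least $N^2$ times each of the resulting factors $A$. By (6), with probability $1-d^{-\omega(1)}$ we have $|a_i|\le1/N$ for these $i$ throughout the simulated run. If $c_{k,i}=0$, the same bound always holds for large $d$, since $\|P_kp_{k,i}\|=O(d)$ and $\Lambda_{k,i}=d^2$.

Given $\Theta$, $S$, the seed and the earlier answers, both (5) and (7) are Gaussian with identity covariance. When all $|a_i|\le1/N$, their means differ by at most $d^{O(1)}e^{-\log^2d}$. Coupling the answers one at a time, the true and simulated runs agree with probability $1-d^{-\omega(1)}$.

Finally, apply Lemma 1 with $k=2T+1$ and sum over an orthonormal basis of the span of $W$. This gives
$$\mu^2\|\Pi_W\Theta p\|^2\le d^{o(1)}v^{-\min\{c_{2T+1}(p),\,r_{2T+1}\}},$$
and the minimum in the exponent is a positive constant. ∎

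### A.2 First layer's training along trees

Here we prove Theorem 1(b) when $B_{\rm tree}\le B_{\rm pow}$. Set $\gamma=1/\ell\in(0,1]$. The assumption gives $(T-1)(1-\gamma)\le\kappa-1$. For each pair with $f(s)\ne f(s')$, choose a tree of $\mathcal T_{2T+1}$ with cost zero whose vector is not orthogonal to $s-s'$. Let $K$ be the total number of nodes in these trees.

Write $c_\alpha$ and $c_\tau$ for the costs of the trees formed by a node and its descendants. By (2), a grandchild $\alpha'$ of a feature node $\alpha$ has $c_{\alpha'}\le c_\alpha+1-\gamma$. A feature node $\alpha$ with children has at most $T-1$ sample ancestors. Hence
$$\sum_{\tau\text{ child of }\alpha}c_\tau\le c_\alpha+1\le(T-1)(1-\gamma)+1\le\kappa.\tag{10}$$

Give each sample node $\tau$ its own batch $I_\tau$ of $B'=\lfloor B/K\rfloor$ samples. Then $\mu^2B'v^\gamma\to\infty$. Give each feature node $\alpha$ its own block of $d'=\lfloor d/K\rfloor$ coordinates, with the blocks disjoint and chosen uniformly at random. Restricting $x$ to this block gives a *view* $x^\alpha=\mu\Theta_\alpha s+z^\alpha$. We use only two properties of the views.

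- **(V1)** $d'\asymp d$, and the empirical law of the rows of $\Theta_\alpha$ converges to $\nu$ in probability.
- **(V2)** Given $s$ and the matrices $\Theta_\alpha$, all coordinates of all the $z^\alpha$ are independent and centered, with bounded variance.

Working up from the leaves, define for a sample node $\tau$ with parent $\alpha$
$$\varphi_b:=1\{y_b=y_\tau\}\prod_{\alpha'\text{ child of }\tau}\langle w_{\alpha'},x_b^{\alpha'}\rangle\quad(b\in I_\tau),\qquad g_\tau:=\frac1{\mu B'}\sum_{b\in I_\tau}\varphi_b\,x_b^\alpha .$$
For a feature node $\alpha$, define
$$(w_\alpha)_j:=\frac{F_j}{\mu d'},\qquad F_j:=\prod_{\tau\text{ child of }\alpha}(g_\tau)_j .$$
A sample node with $j$ sample ancestors is processed at step $T-j$. The forward pass gives the $\varphi_b$, and the backward pass gives $g_\tau$. This is a $T$-step learner of width $K$ that uses $O(Bd)$ operations.

**Lemma 2.** *Every feature node satisfies $\mu\Theta_\alpha^\top w_\alpha=u_\alpha+o_P(1)$ and $\|w_\alpha\|^2=o_P(v^{c_\alpha})$.*

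*Proof.* For a leaf, $\mu\Theta_\alpha^\top w_\alpha$ is the mean row of $\Theta_\alpha$, and $\|w_\alpha\|^2=O(1/v)$. Now let $\alpha$ have children, and assume the claim for its grandchildren. Condition on the blocks and on the vectors $w_{\alpha'}$ of the grandchildren.

Fix a child $\tau$ and $b\in I_\tau$. Given $s_b$, the factors $\langle w_{\alpha'},x_b^{\alpha'}\rangle$ are independent by (V2). They have means $\langle u_{\alpha'},s_b\rangle+o_P(1)$ and second moments $O_P(v^{c_{\alpha'}})$. Since $c_\tau=\gamma+\sum_{\alpha'}c_{\alpha'}$, we get
$$\mathbb E[\varphi_bs_b]=u_\tau+o_P(1),\qquad\mathbb E[\varphi_b^2]=O_P(v^{c_\tau-\gamma}).$$
The average $\hat u_\tau:=\frac1{B'}\sum_{b\in I_\tau}\varphi_bs_b$ has variance $O_P(v^{c_\tau-\gamma}/B')=o_P(v^{c_\tau-\kappa})$. By (10), $\hat u_\tau=u_\tau+o_P(1)$.

Condition further on $(s_b,\varphi_b)$ for all $b$ in the batches of the children of $\alpha$. We have
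$$(g_\tau)_j=\langle\hat u_\tau,\theta_j\rangle+\frac1{\mu B'}\sum_{b\in I_\tau}\varphi_bz^\alpha_{bj}.$$
By (V2), the last terms are centered and independent over $(\tau,j)$. Their variances are $O_P(v^{c_\tau-\gamma}/(\mu^2B'))=o_P(v^{c_\tau})$, uniformly in $j$. As $c_\tau\ge\gamma>0$, the second moment of $(g_\tau)_j$ is also $o_P(v^{c_\tau})$.

The $F_j$ are thus independent, with means $\prod_\tau\langle\hat u_\tau,\theta_j\rangle$. By (10), their second moments are $o_P(v^{c_\alpha+1})$. It follows that
$$\|w_\alpha\|^2=\frac1{\mu^2d'^2}\sum_jF_j^2=o_P(v^{c_\alpha}).$$
Finally, $\mu\Theta_\alpha^\top w_\alpha=\frac1{d'}\sum_j\theta_jF_j$. Its conditional mean is $u_\alpha+o_P(1)$, by (V1). Its conditional variance is $o_P(v^\kappa/d)=o_P(1)$, by (10). ∎

Choose a fixed linear combination $u$ of the root vectors with $\langle u,s-s'\rangle\ne0$ for all pairs with different labels. A generic combination works. Output the same combination $w$ of the root weights, padded with zeros. The roots have cost zero, so Lemma 2 gives $\mu\Theta^\top w\to u$ and $\|w\|\to0$ in probability. Hence $w$ separates $f$.

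### A.3 First layer's training by power iteration

It remains to separate an arbitrary $f$ when $B/B_{\rm pow}\to\infty$. Let $M=\mu\Theta$, so that $M^\top M/v\to\Gamma$, and let $\sigma^2$ be the noise variance. Use disjoint batches $I_1,\dots,I_T$ of size $B'=\lfloor B/T\rfloor$, and put $L:=B'v^2/d$. There are two ways to start.

- If $\kappa\ge T$, take $t_0=0$, $Q=d/v$ and $w^0\sim\mathcal N(0,I_d/v)$.
- If $\kappa<T$, take $t_0=1$, $Q=d/v^2$ and $w^1=\frac1{v\sqrt{B'}}\sum_{b\in I_1}\eta_bx_b$, with independent $\eta_b\sim\mathcal N(0,1)$.

In both cases $B_{\rm pow}=(d/v^2)Q^{1/(T-t_0)}\ge Q$. Therefore $L\to\infty$, $Q/B'\to0$ and $Q/L^{T-t_0}\to0$.

Write $h^t:=M^\top w^t$. We have $\|w^{t_0}\|^2=O_P(Q)$, and $h^{t_0}$ converges in law to a nondegenerate Gaussian. In the first case its limiting covariance is $\Gamma$. In the second it is $\Gamma^2$, because $M^\top x/v-\Gamma s\to0$ in $L^2$.

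For $t_0<t\le T$, set
$$w^t:=\frac1v\Big(\frac1{B'}\sum_{b\in I_t}\langle w^{t-1},x_b\rangle x_b-\sigma^2w^{t-1}\Big)=\frac{Mh^{t-1}}v+\Delta_t,$$
where $\Delta_t$ is centered given the past. Let $\varsigma^2:=\|h^{t-1}\|^2+\|w^{t-1}\|^2$. The moment assumptions give $\mathbb E\langle w^{t-1},x\rangle^4=O(\varsigma^4)$, $\mathbb Ex_j^4=O(1)$ and $\mathbb E\|M^\top x\|^4=O(v^4)$. By Cauchy–Schwarz, given the past,
$$\mathbb E\|\Delta_t\|^2=O(\varsigma^2/L),\qquad\mathbb E\|M^\top\Delta_t\|^2=O(\varsigma^2/B').$$
By induction, $\varsigma^2=O_P(Q)$ and
$$h^t=\Gamma^{t-t_0}h^{t_0}+o_P(1),\qquad\|w^t\|^2=O_P\Big(\frac1v+\frac1L+\frac Q{L^{t-t_0}}\Big).$$
So $\|w^T\|\to0$, while $\langle h^T,s-s'\rangle$ converges in law to a nondegenerate Gaussian for each $s\ne s'$. Hence $w^T$ separates $f$. This completes the proof of Theorem 1. ∎

### A.4 Second layer's training

**Lemma 3.** *Let $w$ separate $f$, and fix $K\geq1$. Take $K$ fresh samples and interpolate the points $(\langle w,x\rangle,y)$ linearly, with constant extension on both sides. The result is a two-layer ReLU network with at most $K$ hidden units. Its expected squared error is at most $2^{N+3}\|f\|_\infty^2/(K+1)+o(1)$.*

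*Proof.* If two projections coincide, keep either point. The interpolant is piecewise linear in $\langle w,x\rangle$ with at most $K$ breakpoints, which gives the network.

Let $\Delta$ be the least distance between centers $\mu\langle w,\Theta s\rangle$ with different labels. By Chebyshev's inequality, with probability $1-o(1)$ the $K$ samples and the test point all lie within $\Delta/3$ of their centers. They then lie in at most $2^N$ disjoint intervals, each carrying one label. The prediction is exact unless the test point is the unique smallest or largest point in its interval. By exchangeability, this has probability at most $2^{N+1}/(K+1)$. The squared error never exceeds $4\|f\|_\infty^2$. ∎

## Appendix B. Technical Lemmas

**Lemma 4 (Pruning).** *Let $K_0:=\max\{|\mathrm{supp}\,\nu|,2^N\}$. The vector of any tree is a linear combination of the vectors of those of its rooted subtrees in which every node has fewer than $K_0$ children.*

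Passing to a rooted subtree increases neither density nor cost. So among the trees of $\mathcal T_k$ whose vector lies outside a given subspace, the least density and the least cost are attained in a fixed finite set.

*Proof.* Suppose that a node has at least $K_0$ children. View their linear forms $h_1,h_2,\dots$ as functions on the relevant support, which has at most $K_0$ points. Let $E_i$ be the span of the products of subsets of $h_1,\dots,h_i$. These spaces increase and $\dim E_0=1$, so $E_i=E_{i-1}$ for some $i\le K_0$.

Thus $h_1\cdots h_i\in E_{i-1}$, and the product over all children is a linear combination of products that omit $h_i$. The root vector is linear in the vector of any given node. It is therefore a linear combination of the vectors of proper rooted subtrees. Conclude by induction on the size of the tree. ∎

**Lemma 5 (Weak Gaussian observations).** *Let $\zeta$ have finite support, let $\pi$ be a function of $\zeta$, and let $\phi,h_1,\dots,h_J$ be real functions of $\zeta$. Let $G_j=\sqrt{\lambda_j}\,h_j(\zeta)+z_j$, with $\lambda_j\in[0,1]$ and independent standard Gaussians $z_j$. Let $\delta>0$, and suppose that*
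$$\mathbb E\Big[\phi\prod_jh_j^{m_j}\,\Big|\,\pi\Big]=0\quad\text{for all }\mathbf m\in\mathbb Z_{\geq0}^J\text{ with }\lambda^{\mathbf m}:=\prod_j\lambda_j^{m_j}>\delta.$$
*Then $\mathbb E\big[\mathbb E[\phi\mid\pi,G]^2\big]\le C\delta$, where $C$ does not depend on $\lambda$ or $\delta$.*

*Proof.* Work conditionally on a value of $\pi$, and fix an atom $\zeta_0$ of conditional mass $p_0>0$. Put $\bar h_j:=h_j-h_j(\zeta_0)$. Let $L_\zeta$ be the likelihood ratio of the law of $G$ given $\zeta$ to its law given $\zeta_0$, and write $\mathbb E_0$ for expectation under the latter. Then $\mathbb E_\zeta L_\zeta\ge p_0$, and
$$\mathbb E_0[L_\zeta L_{\zeta'}]=\exp\Big(\sum_j\lambda_j\bar h_j(\zeta)\bar h_j(\zeta')\Big).$$
Expanding the exponential,
$$\mathbb E\big[\mathbb E[\phi\mid G]^2\big]=\mathbb E_0\frac{(\mathbb E_\zeta[\phi L_\zeta])^2}{\mathbb E_\zeta L_\zeta}\le\frac1{p_0}\sum_{\mathbf m}\frac{\lambda^{\mathbf m}}{\mathbf m!}\Big(\mathbb E\Big[\phi\prod_j\bar h_j^{m_j}\Big]\Big)^2 .$$
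If $\lambda^{\mathbf m}>\delta$, the same holds for every $\mathbf m'\le\mathbf m$, so the term of index $\mathbf m$ vanishes. The other terms sum to at most $\delta\,\|\phi\|_\infty^2\exp(\sum_j\|\bar h_j\|_\infty^2)$. ∎

## Appendix C. Proof of Theorem 2

Call a tree *linear* if each feature node has at most one child. A linear tree has density at most one, since distinct sample nodes have distinct parents. Any other tree has density above one: take the path from the root to a feature node with two children, together with those children.

**Upper bounds.** The learner of Section A.3 is equivariant, which gives the upper bound in (b).

For (a), the trees in Section A.2 are linear, so no entrywise product occurs. We replace the coordinate blocks by Gaussian cloning, as in [BBH18]. For each sample, draw independent $\xi_1,\dots,\xi_K\sim\mathcal N(0,I_d)$ with average $\bar\xi$, and set
$$x^\alpha:=x+\sqrt K(\xi_\alpha-\bar\xi).$$
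The noises of these views are independent $\mathcal N(0,KI_d)$ vectors. So (V1) and (V2) hold with $\Theta_\alpha=\Theta$ and $d'=d$, and Lemma 2 applies. The learner knows the $\xi_\alpha$, so it can compute products with the views from products with $X$. Each $w_\alpha$ is either a multiple of $\mathbf 1$, or a combination of views whose coefficients depend only on labels and inner products. Hence the learner is equivariant.

**A profile with the same two moments.** Assume $\ell_T(f)>1$. Let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\nu$. Put $U_0:=\mathrm{span}(\bar\theta)$ and
$$V_t:=\mathrm{span}\Big\{\mathbb E\Big[s\,1\{f(s)=y\}\prod_j\langle u_j,s\rangle\Big]:\ y\in\mathbb R,\ u_j\in U_{t-1}\Big\},\qquad U_t:=U_0+\Sigma V_t,$$
where the products have any finite length. Both sequences are increasing.

A feature node whose only child has vector $a$ has vector $\Gamma a=\Sigma a+\langle\bar\theta,a\rangle\bar\theta$. So $U_t$ is the span of the vectors of the linear trees in $\mathcal T_{2t+1}$. Since $\ell_T(f)>1$, there are $s,s'$ with $f(s)\ne f(s')$ and $p:=s-s'\perp U_T$.

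Choose an orthonormal basis $(o_i)$ of the range of $\Sigma$ such that each $\Sigma^{1/2}V_t$ is spanned by an initial segment. Let $\tilde\nu$ be the law of
$$\tilde\theta:=\bar\theta+\Sigma^{1/2}\sum_i\varepsilon_io_i,$$
with independent uniform signs $\varepsilon_i$. This is a profile with mean $\bar\theta$ and covariance $\Sigma$.

For $a\in V_t$, the form $\langle a,\tilde\theta\rangle$ depends only on the signs in the corresponding initial segment. Therefore $\mathbb E[\tilde\theta\prod_j\langle a_j,\tilde\theta\rangle]\in U_t$ whenever all $a_j\in V_t$. By induction, under $\tilde\nu$ every tree of $\mathcal T_{2t+1}$ has its vector in $U_t$. In particular, $c_{2T+1}(p)=\infty$ for $\tilde\nu$.

Let $B\le d^{-\epsilon}B_{\rm pow}=:d/v^{1+\gamma}$, so that (3) holds. By Proposition 1 and averaging, there is an instance $\tilde\Theta$ of $\tilde\nu$ on which $\mu\|\Pi_W\tilde\Theta p\|\to0$ in probability.

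**Rotation.** Let $\Theta$ be any instance of $\nu$. Write
$$\Theta=\mathbf 1\hat\theta^\top+\sqrt d\,F\hat\Sigma^{1/2},$$
where $\hat\theta$ and $\hat\Sigma$ are the empirical mean and covariance of its rows. For large $d$, $\hat\Sigma$ has the same range as $\Sigma$, and $F$ maps this range isometrically into $\mathbf 1^\perp$. Also $\hat\theta=\bar\theta+O(1/d)$ and $\hat\Sigma^{1/2}=\Sigma^{1/2}+O(1/d)$. The same holds for $\tilde\Theta$, with an isometry $\tilde F$.

Choose an orthogonal $O$ with $O\mathbf 1=\mathbf 1$ and $O\tilde F=F$. Then $\|O\tilde\Theta-\Theta\|_{\rm F}^2=O(1/d)$. By equivariance, $\mu\|\Pi_WO\tilde\Theta p\|\to0$ when the data are generated from $O\tilde\Theta$.

The Kullback–Leibler divergence between the data laws under $O\tilde\Theta$ and $\Theta$ is at most
$$\tfrac12B\mu^2\|O\tilde\Theta-\Theta\|_{\rm F}^2=O(Bv/d^2)=o(1),$$
since $B\le d^2/v^3$. Moreover $\mu\|(O\tilde\Theta-\Theta)p\|\to0$. Hence $\mu\|\Pi_W\Theta p\|\to0$ in probability on the instance $\Theta$, and (4) applies. ∎

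## Appendix D. Proof of Theorem 3

**Part (i).** Let $\mathcal A_t$ be the span of the vectors of $\mathcal T_{2t+1}$. We show that $\mathcal A_t$ consists of the vectors that are constant on the classes of $\pi_t$. This holds for $t=0$.

Assume it for $t$. The products $1\{f(s)=y\}\prod_j\langle u_j,s\rangle$ with $u_j\in\mathcal A_t$ span all functions of $\chi_t(s)$. So the vectors of $\mathcal T_{2t+2}$ span the same space as the values of $\mathbb E[s\mid\chi_t]$. The space $\mathcal A_{t+1}$ is the algebra generated by these values and $\mathbf 1$ under entrywise products. This algebra consists of the vectors that are constant on the classes of $\pi_{t+1}$.

Thus $\ell_T(f)<\infty$ exactly when the sums of $s$ over the classes of $\pi_T$ determine $f(s)$. This is the stated invariance.

**Part (ii).** The function $f(s)(1+\mathrm{Maj}(s))$ depends only on $\chi_0(s)$. So $a$ lies in the span of the vectors of $\mathcal T_2$. Placing a feature root above a tree of $\mathcal T_2$ divides its vector by $N$, and gives a tree of $\mathcal T_3$ with density one. Since $a$ distinguishes every pair with different labels, each such pair is distinguished by one of these trees.

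**Part (iii): the target.** Let $N=2^{m+2T-1}$, and identify $[N]$ with $\{\pm1\}^{m+2T-1}$. Vectors in $\mathbb R^N$ become functions on this set, and latent vectors $s$ become $\pm1$-valued functions. Call the coordinate functions $\varepsilon_1,\dots,\varepsilon_m,\eta_1,\dots,\eta_{2T-1}$. Put $\eta_0:=\varepsilon_1\cdots\varepsilon_m$ and
$$q_1:=\eta_0,\qquad q_t:=\mathrm{Maj}(\eta_{2t-4},\eta_{2t-3},\eta_{2t-2})\quad(2\le t\le T).$$
Each $q_t$ is orthogonal to $\mathbf 1$. Also $\langle q_t,q_{t-1}\rangle$ equals $N/2$ for $t=2$ and $N/4$ for $t\geq3$. Define
$$f(\varepsilon_k):=k\quad(k\le m),\qquad f(q_t)=f(-q_t):=m+t\quad(t\le T),$$
and $f:=0$ elsewhere.

**Part (iii): upper bound.** A sample leaf with label $k\in[m]$ has vector proportional to $\varepsilon_k$. A feature node above it gives $\varepsilon_k$, up to a nonzero factor, with density one. A feature node above all $m$ such leaves gives $q_1$.

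Now place a sample node with label $m+t$, and then a feature node, above a tree with vector $u$. The new vector is a nonzero constant times $\langle u,q_t\rangle q_t$. This operation turns a nonzero multiple of $q_{t-1}$ or $q_t$ into a nonzero multiple of $q_t$.

Applying it exactly $T-1$ times to the tree for $q_1$, we can obtain any $q_t$ with $t\le T$. The resulting tree is a path with $T$ feature nodes and $T-1$ sample nodes, ending in $m$ sample leaves. Its density is $(T-1+m)/T$.

If $f(s)\ne f(s')$, then one of the two points, say $s$, is some $\varepsilon_k$ or $\pm q_t$. Since $\langle s,s-s'\rangle\ne0$, one of the trees above distinguishes the pair. So $\ell_T(f)\le(T-1+m)/T$.

**Part (iii): lower bound.** Let $\mathcal B_0$ be the space of polynomials of degree less than $m$ in $\varepsilon_1,\dots,\varepsilon_m$. For $1\le j\le T$, let $\mathcal B_j$ be the algebra of all functions of $\varepsilon_1,\dots,\varepsilon_m,\eta_1,\dots,\eta_{2j-2}$. These spaces increase, and $q_t\in\mathcal B_t$.

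We also have $q_t\perp\mathcal B_j$ for $t\ge j+2$. For $(t,j)=(2,0)$, this holds because the conditional mean of $q_2$ given the $\varepsilon_k$ is $\eta_0/2$. In the other cases, $q_t$ is centered and independent of the variables that define $\mathcal B_j$.

*Claim: if all children of a sample node have vectors in $\mathcal B_j$, with $j<T$, then its own vector lies in $\mathcal B_{j+1}$.* We check each label.

- For a label $k\in[m]$, the vector is a multiple of $\varepsilon_k$.
- For a label $m+t$, it is a multiple of $q_t$, and it vanishes if $t\ge j+2$. Indeed, either some child contributes a zero factor, or there are no children and $q_t$ cancels $-q_t$.
- The sum over all labels is $\mathbb E[s\prod_i\langle u_i,s\rangle]$. It is invariant under every permutation of $[N]$ that fixes the children's vectors $u_i$, so it lies in $\mathcal B_{j+1}$. Subtracting the other labels handles the label $0$.

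The same argument shows that a sample node whose children are all leaves has its vector in $\mathrm{span}(\mathbf 1,\varepsilon_1,\dots,\varepsilon_m)$.

Take $\mathsf t\in\mathcal T_{2T+1}$, and suppose that every feature node with $T-1$ sample ancestors has fewer than $m$ children. The vectors of these nodes then lie in $\mathcal B_0$. By the claim and induction, feature nodes with $T-1-j$ sample ancestors have vectors in $\mathcal B_j$. Hence $u_{\mathsf t}\in\mathcal B_{T-1}$.

Let $q'$ be obtained from the formula for $q_T$ by replacing $\eta_{2T-2}$ with $\eta_{2T-1}$. Then $f(q')=0\ne f(q_T)$. Moreover $q_T-q'\perp\mathcal B_{T-1}$. For $T\ge2$ this follows by symmetry, and for $T=1$ both $\eta_0$ and $\eta_1$ are orthogonal to $\mathcal B_0$.

Consequently, any tree of $\mathcal T_{2T+1}$ that distinguishes $q_T$ from $q'$ has a feature node with $T-1$ sample ancestors and at least $m$ children. Its density is at least $(T-1+m)/T$, which gives the value of $\ell_T(f)$. It also has at least $2T$ levels, so $\ell_{T-1}(f)=\infty$ when $T\ge2$. ∎
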